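\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\Cyc}{\mathrm{Cyc}}

\title{A Short Proof that Simple Strategy Iteration is Strongly Polynomial for Turn-Based Deterministic Forward Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Turn-Based Deterministic Forward Game (TBDFG) is a discounted zero-sum game on a directed graph in which each cycle belongs to a single player. Mei, Sun, and Ye proved that simple strategy iteration solves such a game, with $n$ states and $m$ actions, in $O(n^6m^4\log^4n)$ pivots for every discount factor. Their proof uses two contraction-and-elimination arguments, together with the Post--Ye theorem on deterministic Markov decision processes. We give a self-contained proof without action elimination. Both arguments are replaced by one inequality for a bounded potential, a sum of fractions $d/(d+w)$, and the Post--Ye bound is obtained as a special case instead of being assumed. The proof gives $O(n^3m^2\log n)$ iterations and $O(n^6m^4\log^2n)$ pivots. One further observation lowers the pivot bound for the same algorithm to $O(n^5m^3\log^2n)$.
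\end{abstract}

\section{Introduction}

In a Turn-Based Deterministic Game (TBDG), two players move a token along the edges of a directed graph forever. The owner of the current vertex chooses the next edge. Player~1 wants the total discounted cost to be small, and Player~2 wants it to be large. If one player owns every vertex, the game is a deterministic Markov decision process (MDP). We adopt the terminology of \cite{MSY}.

\begin{defi}[{\bf TBDG}]
A TBDG consists of a set $\mcS$ of $n\geq2$ states, partitioned into sets $\mcS^1$ and $\mcS^2$ owned by the two players, a set $\mcA$ of $m$ actions, and a discount factor $\gamma\in(0,1)$. An action is a directed edge $a:s\to t$ with a real cost $c_a$. Loops and parallel actions are allowed, and at least one action leaves each state. The set of actions leaving states of $\mcS^i$ is denoted by $\mcA^i$.
\end{defi}

\begin{defi}[{\bf Strategies, pivots, and cycles}]
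A strategy of Player $i$ is a subset of $\mcA^i$ with exactly one action leaving each state of $\mcS^i$. To pivot on an action $a:s\to t$ is to replace the current action at $s$ by $a$. A strategy profile $\pi=(\sigma,\tau)$ is the union of a strategy $\sigma$ of Player~1 and a strategy $\tau$ of Player~2. For a set $X$ of actions, $\Cyc(X)$ is the set of simple directed cycles whose actions all lie in $X$.
\end{defi}

From a state $s$, a profile $\pi$ determines an infinite walk $a_0,a_1,\dots$, called its \emph{play}. The play reaches a cycle of $\pi$ after fewer than $n$ actions, all distinct, and then stays on that cycle. The \emph{value} of $s$ and the \emph{reduced cost} of an action $a:s\to t$ are
\[
v^\pi_s=\sum_{h\geq0}\gamma^hc_{a_h}
\qquad\text{and}\qquad
r^\pi_a=c_a+\gamma v^\pi_t-v^\pi_s .
\]

\begin{defi}[{\bf Optimal counter strategy and optimal profile}]
The strategy $\tau$ is an optimal counter strategy against $\sigma$ if $\bfv^{(\sigma,\tau)}\geq\bfv^{(\sigma,\tau')}$ for all $\tau'$. The strategy $\sigma$ is an optimal counter strategy against $\tau$ if $\bfv^{(\sigma,\tau)}\leq\bfv^{(\sigma',\tau)}$ for all $\sigma'$. The profile $(\sigma,\tau)$ is optimal if both conditions hold.
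\end{defi}

\subsection{Literature and background}

Dantzig's rule pivots on an action with the most favorable reduced cost. Orlin \cite{Orlin} bounded its number of pivots on shortest path problems by $O(n^2m\log n)$, and Ye \cite{Ye} proved that it is strongly polynomial on MDPs with a fixed discount factor. For deterministic MDPs with an arbitrary uniform discount factor, Post and Ye \cite{PY} obtained the bound $O(n^3m^2\log^2n)$. Hansen, Kaplan, and Zwick \cite{HKZ} improved it to $O(n^2m^2\log^2n)$, and Scherrer \cite{Scherrer} recast the argument without linear programming and extended it to a class of stochastic MDPs.

The Post--Ye proof proceeds by \emph{contraction and elimination}. A gap in the objective is shown to shrink geometrically. Once it has shrunk by a polynomial factor, some action or cycle is shown to be unable to return, and these disappearances are counted. This is done twice, once for the pivots that create cycles and once for the pivots in between. The recent analyses for average rewards \cite{ZY} and for multi-switch rules \cite{QXWY} retain both elimination arguments.

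For two players and a fixed discount factor, Hansen, Miltersen, and Zwick \cite{HMZ} proved that strategy iteration is strongly polynomial. Jia, Wen, and Ye \cite{JWY} analyzed the simple variant, which makes one Dantzig pivot for Player~1 and then reoptimizes Player~2. When $\gamma$ is part of the input, this variant can take exponentially many iterations on a TBDG \cite{Mei,QY}. Mei, Sun, and Ye \cite{MSY} identified a class on which it cannot.

\begin{defi}[{\bf TBDFG} \cite{MSY}]
A TBDG is a forward game, or TBDFG, if no directed cycle meets both $\mcA^1$ and $\mcA^2$.
\end{defi}

Their main result \cite[Theorem~1]{MSY} bounds the total number of pivots on a TBDFG by $O(n^6m^4\log^4n)$. Its proof carries both Post--Ye arguments over to games, and then quotes the Post--Ye theorem to count the pivots of Player~2. This paper does two things.
\begin{itemize}
\item We prove that theorem from the definitions, with the bound $O(n^6m^4\log^2n)$. The new step is Lemma~\ref{lem:potential}, a potential argument consisting of one displayed calculation. Two short applications of it replace the contraction and elimination lemmas \cite[Lemmas~6 and 8--11]{MSY} and the appeal to \cite{PY}. Flux vectors, linear programming, and the prior existence of an optimal profile are not needed.
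\item We show that the responses of Player~2 are cheaper than a general MDP in all but $n$ iterations, which gives $O(n^5m^3\log^2n)$ pivots. This refinement is not needed for the theorem of \cite{MSY}.
\end{itemize}

Several ingredients are inherited. The split according to cycle creation is due to Post and Ye \cite{PY}, as is the use of reduced costs taken at the end of a stretch of pivots. Lemma~\ref{lem:step} and Lemma~\ref{lem:gap}(i)--(ii) are forms of their estimates, and we pass to games as \cite{MSY} does, by pairing strategies from different iterations. Scherrer \cite{Scherrer} used the maximum norm to save a logarithm in the fixed-discount setting. Our potential was suggested by the elementary fact that the subset sums of $m$ positive numbers meet only $O(m)$ intervals $[2^q,2^{q+1})$, $q\in\mathbb Z$. A signed version of this fact, due to Goemans, is used in the analysis of the discrete Newton method \cite{Radzik}. We are not aware of an earlier use of the potential itself in the analysis of pivoting rules. For one player, the bound of \cite{HKZ} remains better than ours.

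Subsection~\ref{sec:prelim} records the identities we need. Section~\ref{sec:alg} states the algorithm and proves the main theorem. Section~\ref{sec:sharper} contains the refinement, and Section~\ref{sec:summary} concludes.

\subsection{Preliminaries}\label{sec:prelim}

Vector inequalities are componentwise. For a cycle $C$, we write $s\in C$ for its states and $a\in C$ for its actions. A \emph{list} may have repeated entries, which are counted with multiplicity in its length and in sums. The facts below are standard, and we include their proof for completeness.

\begin{prop}\label{prop:basic}
Let $\pi=(\sigma,\tau)$ and $\pi'$ be profiles of a TBDG, and let $\bfd=\bfv^\pi-\bfv^{\pi'}$.
\begin{enumerate}[label=(\roman*)]
\item We have $r^\pi_a=0$ for all $a\in\pi$, and $\bfd$ vanishes on every cycle common to $\pi$ and $\pi'$.
\item For every action $a:s\to t$, every walk $a_0,\dots,a_{\ell-1}$ from a state $s$ to a state $u$, and every cycle $C$, respectively,
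\begin{align}
d_s-\gamma d_t&=r^{\pi'}_a-r^\pi_a,\label{edge}\\
d_s&=\sum_{h<\ell}\gamma^h\big(r^{\pi'}_{a_h}-r^\pi_{a_h}\big)+\gamma^\ell d_u,\label{walk}\\
(1-\gamma)\sum_{s\in C}d_s&=\sum_{a\in C}\big(r^{\pi'}_a-r^\pi_a\big).\label{cycle}
\end{align}
For an infinite walk, \eqref{walk} holds without its last term.
\item The strategy $\tau$ is an optimal counter strategy against $\sigma$ if and only if $\bfr^\pi\leq\bfzero$ on $\mcA^2$. The strategy $\sigma$ is one against $\tau$ if and only if $\bfr^\pi\geq\bfzero$ on $\mcA^1$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) and \eqref{edge} are immediate from the definitions. Iterating \eqref{edge} gives \eqref{walk}, and summing it over $C$ gives \eqref{cycle}. For (iii), take $\pi'=(\sigma,\tau')$. Along the play of $\pi'$ from $s$, \eqref{walk} reads $d_s=-\sum_h\gamma^hr^\pi_{a_h}$, and the actions of $\pi$ contribute zero. If $\bfr^\pi\leq\bfzero$ on $\mcA^2$, then $\bfd\geq\bfzero$ for every $\tau'$. If some $a:s\to t$ in $\mcA^2$ has $r^\pi_a>0$, then pivoting on $a$ gives a $\tau'$ with $d_s<0$. The statement for Player~1 is symmetric.
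\end{proof}

\section{The simple strategy-iteration algorithm and its complexity}\label{sec:alg}

We study Algorithm~1 of \cite{MSY}, written here in terms of strategies. Its profiles are $\pi_k=(\sigma_k,\tau_k)$, and we abbreviate $\bfv^{\pi_k}$ and $\bfr^{\pi_k}$ to $\bfv^k$ and $\bfr^k$. \emph{Iteration $k$} leads from $\pi_k$ to $\pi_{k+1}$. Any tie-breaking rule may be used.

\begin{algorithm}[H]
\caption{Simple strategy iteration}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A strategy $\sigma_0$ and an optimal counter strategy $\tau_0$ against it. Set $k=0$.
\STATE If $\bfr^k\geq\bfzero$ on $\mcA^1$, return $\pi_k$. Otherwise let $\Delta_k=-\min_{a\in\mcA^1}r^k_a>0$, and obtain $\sigma_{k+1}$ from $\sigma_k$ by pivoting on an action that attains the minimum.
\STATE Starting from $(\sigma_{k+1},\tau_k)$, repeatedly pivot on an action of $\mcA^2$ with the largest current reduced cost, as long as that reduced cost is positive. Call the result $(\sigma_{k+1},\tau_{k+1})$.
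\STATE Increase $k$ by one and return to Step~1.
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:inner}
Step~2 is itself a run of Algorithm~\ref{alg} on a one-player game: delete the actions in $\mcA^1\setminus\sigma_{k+1}$, negate all costs, and give every state to Player~1. This game is a TBDFG with $n$ states and at most $m$ actions, and its own Step~2 is empty. Hence every bound on the number of iterations, including finiteness, also applies to the number of pivots in one execution of Step~2.
\end{rem}

By Proposition~\ref{prop:basic} and the rules of the algorithm,
\begin{equation}\label{signs}
r^k_a=0\quad(a\in\pi_k),\qquad r^k_a\leq0\quad(a\in\mcA^2),\qquad r^k_a\geq-\Delta_k\quad(a\in\mcA^1),
\end{equation}
where we set $\Delta_k=0$ if $\pi_k$ is returned. We say that iteration $k$ \emph{creates a cycle} if $\Cyc(\sigma_{k+1})\not\subseteq\Cyc(\sigma_k)$. The first lemma bounds the progress of one iteration from below.

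\begin{lemma}\label{lem:step}
Every iteration $k$ satisfies $\bfv^k\geq\bfv^{k+1}$ and $\|\bfv^k-\bfv^{k+1}\|_1\geq\Delta_k$. If it creates a cycle, then $\|\bfv^k-\bfv^{k+1}\|_1\geq\Delta_k/(1-\gamma)$.
\end{lemma}

\begin{proof}
For $a\in\pi_{k+1}$ we have $r^{k+1}_a-r^k_a=-r^k_a$. By \eqref{signs}, this equals $\Delta_k$ for the entering action, is zero on the rest of $\sigma_{k+1}$, and is nonnegative on $\tau_{k+1}$. Applying \eqref{walk} to the plays of $\pi_{k+1}$ shows that no value increases, and that the value of the pivoting state falls by at least $\Delta_k$. A new cycle of $\sigma_{k+1}$ contains the entering action, so \eqref{cycle} gives the last claim.
\end{proof}

Thus no profile repeats. The algorithm stops after some number $N$ of iterations, and $\pi_N$ is optimal by Proposition~\ref{prop:basic}(iii). The lemma also shows that the stopping test of \cite{MSY}, which waits for an unchanged value vector, leads to the same pivots as ours.

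We now bound the gap between an earlier profile and a later one, first by the reduced costs of the earlier profile and then by those of the later one.

\begin{lemma}\label{lem:gap}
In a TBDFG, let $k<j\leq N$, $\bfd=\bfv^k-\bfv^j$, and $D=\|\bfd\|_\infty$.
\begin{enumerate}[label=(\roman*)]
\item We have $D\leq\Delta_k/(1-\gamma)$.
\item If $\Cyc(\sigma_j)\subseteq\Cyc(\sigma_k)$, then $D\leq n\Delta_k$.
\item There is a state $u$, which has $d_u=0$ or lies on a cycle of $\sigma_k$, such that
\[
D\leq d_u+\sum_{a:\ 0<r^j_a\leq D}r^j_a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} gives $\bfd\geq\bfzero$. By \eqref{signs}, the difference $r^j_a-r^k_a$ is at most $\Delta_k$ on $\sigma_j$ and at most $0$ on $\tau_k$. In particular, \eqref{cycle} shows that $\bfd$ vanishes on the cycles of $\tau_k$. Fix a state $s$ with $d_s=D$.

Applying \eqref{walk} to the play of $(\sigma_j,\tau_k)$ from $s$ gives (i). For (ii), stop this play when it first reaches a cycle, which takes fewer than $n$ steps. By the forward property, that cycle belongs to $\tau_k$ or to $\sigma_j$. In the second case it is common to $\sigma_j$ and $\sigma_k$. In both cases $\bfd$ vanishes on it, so \eqref{walk} gives $D\leq n\Delta_k$.

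For (iii), follow the play of $\pi_k$ from $s$ up to its first state $u$ on a cycle. By the forward property, that cycle belongs to $\sigma_k$, or it belongs to $\tau_k$ and then $d_u=0$. The actions traversed are distinct. Each has $r^k_a=0$, and hence $r^j_a\leq D$ by \eqref{edge}. Now apply \eqref{walk}, drop the negative terms, and replace the powers of $\gamma$ by $1$.
\end{proof}

All the counting is done by the next lemma. Its first condition says that an iteration makes progress comparable to the remaining gap. Its second says that the gap is covered by entries of a fixed list, none of them much larger than the gap.

\begin{lemma}[{\bf Potential lemma}]\label{lem:potential}
Fix an index $j\leq N$, a number $\kappa>0$, and a finite list $W$ of positive numbers. Put $D_k=\|\bfv^k-\bfv^j\|_\infty$. At most $9\kappa n|W|$ iterations $k<j$ satisfy both
\[
\textup{(a)}\quad\|\bfv^k-\bfv^{k+1}\|_1\geq\frac{D_k}{\kappa}
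\qquad\text{and}\qquad
\textup{(b)}\quad\sum_{w\in W:\ w\leq2D_k}w\geq D_k .
\]
\end{lemma}

\begin{proof}
For $k\leq j$, let $\bfd^k=\bfv^k-\bfv^j$ and
\[
\Phi_k=\sum_{s\in\mcS}\sum_{w\in W}\frac{d^k_s}{d^k_s+w}.
\]
For $k<j$, Lemma~\ref{lem:step} gives $0\leq d^{k+1}_s\leq d^k_s\leq D_k$ and $D_k>0$. Hence $\Phi$ stays in $[0,n|W|]$, and
\[
\Phi_k-\Phi_{k+1}
=\sum_{s\in\mcS}\sum_{w\in W}\frac{w\,(d^k_s-d^{k+1}_s)}{(d^k_s+w)(d^{k+1}_s+w)}
\geq\frac{\|\bfv^k-\bfv^{k+1}\|_1}{9D_k^2}\sum_{w\in W:\ w\leq2D_k}w,
\]
where the inequality keeps only the terms with $w\leq2D_k$, whose denominators are at most $(3D_k)^2$. So $\Phi$ never increases, and it falls by at least $1/(9\kappa)$ whenever (a) and (b) hold.
\end{proof}

It remains to choose $j$, $\kappa$, and $W$ for each of the two kinds of iteration.

\subsection{Iterations that create a cycle}

Here we measure the gap to the final profile. Let $L=2+\lfloor\log_2n\rfloor$. Let $W^*$ be the list that contains, for each action $a$ with $r^N_a>0$, the $L$ numbers
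\[
r^N_a\qquad\text{and}\qquad\frac{r^N_a}{2^q(1-\gamma)}\quad(q=0,1,\dots,\lfloor\log_2n\rfloor).
\]
We call the latter numbers the \emph{scaled} entries.

\begin{lemma}\label{lem:create}
In a TBDFG, condition \textup{(b)} with $j=N$ and $W=W^*$ holds for every $k<N$. At most $9nmL$ iterations create a cycle.
\end{lemma}

\begin{proof}
Take $\bfd$, $D$, and $u$ from Lemma~\ref{lem:gap}(iii) with $j=N$. The reduced costs summed there are unscaled entries of $W^*$. To prove (b), it therefore suffices to find a scaled entry in $[d_u,2D]$ when $d_u>0$. In that case $u$ lies on a cycle $C$ of $\sigma_k$, and $r^k_a=0\leq r^N_a$ for $a\in C$. Put $R=\max_{a\in C}r^N_a/(1-\gamma)$. Then
\[
d_u\leq R\leq\sum_{s\in C}d_s\leq nD,
\]
where the first inequality is \eqref{walk} for the infinite walk around $C$, and the second follows from \eqref{cycle}. Halve $R$ until it is at most $2D$. This takes at most $\lfloor\log_2n\rfloor$ halvings, so the result is a scaled entry. The result either equals $R$ or exceeds $D$, so it is at least $d_u$. This proves (b).

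By Lemma~\ref{lem:step} and Lemma~\ref{lem:gap}(i), an iteration that creates a cycle satisfies (a) with $\kappa=1$. Since $|W^*|\leq mL$, Lemma~\ref{lem:potential} gives the bound.
\end{proof}

\subsection{Iterations between cycle creations}

Here we measure the gap to the last profile of a stretch in which no cycle is created.

\begin{lemma}\label{lem:between}
In a TBDFG, if none of the iterations $i,\dots,j-1$ creates a cycle, then $j-i\leq9n^2m$.
\end{lemma}

\begin{proof}
Let $W$ list the positive coordinates of $\bfr^j$ and those of $\bfv^i-\bfv^j$. Since $\bfr^j$ vanishes on $\pi_j$, we have $|W|\leq(m-n)+n=m$. Let $i\leq k<j$, so that
\[
\Cyc(\sigma_j)\subseteq\Cyc(\sigma_k)\subseteq\Cyc(\sigma_i).
\]
By the first inclusion, Lemma~\ref{lem:step} and Lemma~\ref{lem:gap}(ii) give (a) with $\kappa=n$. By the second, $\bfv^k$ and $\bfv^i$ agree on the cycles of $\sigma_k$. So the term $d_u\leq D_k$ in Lemma~\ref{lem:gap}(iii) is either zero or the entry $v^i_u-v^j_u$ of $W$, and (b) follows. Now apply Lemma~\ref{lem:potential}.
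\end{proof}

\subsection{The strongly polynomial bound}

Multiplying the two counts yields \cite[Theorem~1]{MSY}, with two logarithmic factors to spare.

\begin{thm}\label{thm:main}
On every TBDFG and for every $\gamma\in(0,1)$, Algorithm~\ref{alg} returns an optimal profile after fewer than $B=100n^3m^2L$ iterations. The two players together make at most $B^2=O(n^6m^4\log^2n)$ pivots. In particular, the algorithm is strongly polynomial on TBDFGs.
\end{thm}

\begin{proof}
The iterations that create a cycle cut the run into stretches that create none. Lemmas~\ref{lem:create} and~\ref{lem:between} therefore give
\[
N+1\leq(9nmL+1)(9n^2m+1)\leq B .
\]
By Remark~\ref{rem:inner}, each execution of Step~2 also makes fewer than $B$ pivots, so each iteration makes at most $B$. The total is at most $(N+1)B\leq B^2$, even if we include the pivots needed to compute $\tau_0$ by the same rule.

Each pivot requires solving one $n\times n$ linear system formed from the input, and then evaluating $m$ reduced costs. This takes polynomially many arithmetic operations, on numbers of polynomial length when the input is rational.
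\end{proof}

\section{A sharper count of Player 2's pivots}\label{sec:sharper}

Theorem~\ref{thm:main} treats every execution of Step~2 as an unrelated MDP. We can do better because Step~2 starts from the previous optimal counter strategy, whose cycles it never breaks.

\begin{lemma}\label{lem:persist}
Every cycle of $\tau_k$ belongs to every profile visited in Step~2 of iteration $k$.
\end{lemma}

\begin{proof}
A cycle $C$ of $\tau_k$ belongs to the first profile $(\sigma_{k+1},\tau_k)$. Suppose that it belongs to the current profile $\pi$, and put $\bfd=\bfv^k-\bfv^\pi$. Then $\bfd$ vanishes on $C$. Also $\bfd\geq\bfzero$, because $\bfv^\pi\leq\bfv^{k+1}\leq\bfv^k$ by the optimality of $\tau_{k+1}$ and Lemma~\ref{lem:step}. For any action $a:s\to t$ with $s\in C$, \eqref{edge} and \eqref{signs} give $r^\pi_a=r^k_a-\gamma d_t\leq0$. So the next pivot is not at a state of $C$.
\end{proof}

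This lets us apply the potential lemma to a whole execution of Step~2 at once.

\begin{thm}\label{thm:sharper}
On every TBDFG and for every $\gamma\in(0,1)$, Algorithm~\ref{alg} makes $O(n^5m^3\log^2n)$ pivots in total.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:persist}, $\Cyc(\tau_0)\subseteq\dots\subseteq\Cyc(\tau_N)$. The cycles of a strategy are disjoint, so at most $n$ of these inclusions are strict. The corresponding executions of Step~2, and the computation of $\tau_0$, take at most $B$ pivots each.

In any other iteration $k$, the forward property gives $\Cyc(\pi_{k+1})=\Cyc(\sigma_{k+1})\cup\Cyc(\tau_k)$. Regard Step~2 as the one-player run of Remark~\ref{rem:inner}, and let $j$ be the last index of that run. By Lemma~\ref{lem:persist}, every cycle of its final profile belongs to all of its profiles. Hence Lemma~\ref{lem:step} and Lemma~\ref{lem:gap}(ii) give (a) with $\kappa=n$ at each of its pivots. Lemma~\ref{lem:create} gives (b) for the list $W^*$ of that run. By Lemma~\ref{lem:potential}, the run has at most $9n^2mL$ pivots.

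The total is therefore at most $(n+1)B+N(1+9n^2mL)=O(n^5m^3\log^2n)$.
\end{proof}

\section{Summary}\label{sec:summary}

Strong polynomiality of simple strategy iteration on TBDFGs follows from the identity \eqref{edge} and one bounded potential. The potential shows that $O(nm\log n)$ iterations create a cycle, and that $O(n^2m)$ iterations separate two consecutive creations. The same counts apply to the responses of Player~2, so the theorem of Mei, Sun, and Ye needs no outside result on MDPs. Since Player~2 never abandons a cycle of an optimal counter strategy, a third use of the potential lowers the total to $O(n^5m^3\log^2n)$ pivots.

\end{document}
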